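# Learning Boxes From a Consistently Ignorant Teacher by Counting Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A teacher who has not ruled out any of several concepts can classify an example only when they all agree on it. Frazier, Goldman, Mishra, and Pitt showed that when these concepts are $s$ axis-parallel boxes in $d$ dimensions, and positive examples can be sampled, the teacher's labels can be learned with membership queries in time polynomial in $s$ and $2^d$. We give a short, self-contained proof of their theorem, including its explicit sample and time bounds. Each unexplained example is pushed away from a known positive point until it reaches a vertex of a target box trimmed to the sample. There are at most $s2^d$ such vertices, and one union bound finishes the proof. The sample bound improves as well. A separate argument shows that, at the price of a larger polynomial, neither queries nor positive examples are needed. This answers a question of the same authors in the PAC model.

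> "Our life is frittered away by detail."
> – Henry David Thoreau (1817–1862)

## 1 Introduction

A learner who consults an expert must be prepared for the answer "I don't know". Frazier, Goldman, Mishra, and Pitt [FGMP96] modeled this with a *consistently ignorant teacher*, who labels examples "+", "−", or "?", and answers "?" only when its other answers leave the label undetermined. The learner must reproduce all three labels.

Their general reduction [FGMP96, Theorem 6] handles classes whose unions and intersections are already known to be learnable. Its proof is short, and we recall it for completeness. Their most substantial theorem, and our subject, concerns boxes in Euclidean space $E^d$, where no suitable learner for unions was available. Let $p^+>0$ be the probability of a positive example, and put

$$m=\frac{4^d}{\epsilon^2}\log\frac{2^d}{\delta}+\frac{4^d}{\epsilon^2}\,ds\log s\,\log\frac{2^d}{\epsilon}+\frac1{p^+}\log\frac1\delta . \tag{1}$$

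Theorem 16 of [FGMP96] states that the agreement of $s$ boxes can be learned with membership queries from $O(m)$ examples in time $O(sd2^dm)$. The hypothesis is itself an agreement of boxes.

The original proof is the only one we know of. It cuts space into $2^d$ quadrants and solves a learning problem in each, using a greedy merging procedure, the VC sample bound, and a bound on the VC-dimension of unions. It then separates heavy quadrants from light ones, and uses a Chernoff bound to show that the heavy ones receive enough examples. Finally it bounds the error on the positive region separately and converts the pieces into an agreement.

Our proof needs no quadrants, VC-dimension, or Chernoff bound, and it invokes no outside theorem. It rests on two facts. A box has at most $2^d$ vertices, and a consistent hypothesis that can be named by a few sample points is probably accurate.

Section 2 reviews the background and Section 3 the model. Section 4 contains the proof. Section 5, which that proof does not use, removes the membership queries. We close in Section 6 with a summary and some questions.

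## 2 Background and Related Work

**Boxes:** A *box* is a product of $d$ real intervals, called its *sides*. For a finite set $A\subseteq E^d$, let $\mathrm{box}(A)$ be the smallest box containing $A$, with $\mathrm{box}(\emptyset)=\emptyset$. Any box that contains $A$ contains $\mathrm{box}(A)$. We write $\mathrm{box}(p,v)$ for $\mathrm{box}(\{p,v\})$. A *vertex* of $\prod_i[a_i,b_i]$ is a point $v$ with $v_i\in\{a_i,b_i\}$ for all $i$.

**Standard learning models:** A PAC learner [Val84, BEHW89] receives independent examples from an unknown distribution, labeled by a target $f$. With probability at least $1-\delta$ it must output a hypothesis whose *error*, the probability of disagreeing with $f$, is at most $\epsilon$. A PAC-memb learner may also ask for $f(x)$ at points $x$ of its choice. Comparing or copying real numbers takes unit time, and an example or a query takes time $O(d)$. Logarithms in (1) and in asymptotic bounds are taken to be at least 1.

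**Related work on learning with membership queries:** Moving an example one coordinate at a time until it becomes extreme is the method of Valiant [Val84] and Angluin [Ang88] for monotone DNF. Frazier et al. apply it, quadrant by quadrant, in their exact algorithm for discretized boxes [FGMP96, Section 6]. That algorithm is the closest predecessor of ours. We also take from them the use of a positive example as a center, and the enlargement of each hypothesis box to contain the positive examples. Markgraf, Stan, and Lin [MSL21] use corner searches for unions of integer boxes.

Lemma 3 below is the sample compression argument of Littlestone and Warmuth [LW86, FW95]. Hanneke et al. [HMVZ26] study a general connection between compression and queries. Our contribution is the observation that, on the grid formed by the sample, a single vertex count and a single compression bound replace the whole original analysis.

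**Related work on learning boxes:** Blumer et al. [BEHW89] learn unions of boxes by greedy covering, in time whose exponent grows with $d$. Beimel and Kushilevitz [BK98] treat few boxes, disjoint boxes, and boxes that depend on few coordinates. Atıcı and Servedio [AS05] treat the uniform distribution. Both of the latter papers restrict the domain to a small grid.

Section 5 combines the greedy method of [BEHW89] with Bentley's multidimensional divide-and-conquer [Ben80]. The idea of bounding such a recursion by $2^{O(d)}$ times a small power of the number of points comes from Chan [Cha08]. We have not seen the resulting learning theorem elsewhere.

## 3 The Model of a Consistently Ignorant Teacher

The notions in this section are from [FGMP96].

**Definition 1** *For a nonempty set $F$ of concepts, $\mathrm{Agree}_F(x)$ is "+" if $x$ lies in every member of $F$, "−" if it lies in none, and "?" otherwise.*

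Given a class $\mathcal C$ and a ternary labeling $f$, consider the concepts of $\mathcal C$ that match every "+" and "−" of $f$, and assume there is at least one. The teacher is *consistently ignorant* if these concepts disagree at every point labeled "?". This says precisely that $f$ is their agreement. Conversely, any $\mathrm{Agree}_F$ with $F\subseteq\mathcal C$ meets the condition, since the members of $F$ supply the disagreements.

The targets are therefore the agreements. The size of an agreement, union, or intersection is the least total size of a finite set $F$ representing it.

For boxes, the following observation reduces consistency to a covering problem.

**Observation 1** *Let a sample $S$ be labeled by an agreement of boxes, and let $P$ be a finite set of positive points that includes those of $S$. Let $H$ consist of $\mathrm{box}(P)$ and possibly other boxes containing $P$. If the union of $H$ contains every "?" example of $S$ and no negative example of $S$, then $\mathrm{Agree}_H$ is consistent with $S$.*

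**Proof:** The intersection of $H$ is $\mathrm{box}(P)$. It lies in every target box, so the examples of $S$ in it are exactly the positive ones. The condition on the union settles the other two labels. □

## 4 Positive Results for Learning Agreements

### 4.1 The General Technique

Theorem 6 of [FGMP96] says that if intersections and unions of concepts from $\mathcal C$ are PAC (or PAC-memb) learnable in polynomial time, then so are agreements. Their argument is as follows. Reading "?" as "−" turns $\mathrm{Agree}_F$ into $\bigcap F$, and reading it as "+" gives $\bigcup F$. Learn each with parameters $\epsilon/2$ and $\delta/2$, and output the agreement of the two hypotheses. This is correct wherever both hypotheses are. We do not need this reduction below.

### 4.2 Learning Agreements of Boxes in Euclidean Space

A positive point $p$ lies in every target box. Hence, if $v$ is not negative, some target box contains all of $\mathrm{box}(p,v)$. Our algorithm (Figure 1) takes an uncovered "?" example and enlarges this box by pushing the example away from $p$, using only coordinates that occur in the sample.

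---

**PushToVertex**$(s,d,\epsilon,\delta,p^+)$

Let $t=s2^d+1$, $\;k=2dt$, $\;m_0=\left\lceil\frac1{p^+}\ln\frac2\delta\right\rceil$, and $n=\left\lceil\frac2\epsilon\left(k\ln\frac{18k}\epsilon+\ln\frac2\delta\right)\right\rceil$.

1. Draw $m_0$ examples and let $p$ be a positive one. Fail if there is none.
2. Draw a new sample $S$ of $n$ examples. Let $P$ consist of $p$ and the positive examples of $S$. Set $H:=\{\mathrm{box}(P)\}$.
3. For each "?" example $x\in S$ in turn, if $x$ lies in no box of $H$:
   - (a) Set $v:=x$.
   - (b) For each coordinate $i$ and each $y\in S$, let $w$ be $v$ with its $i$th coordinate replaced by $y_i$. If $v\in\mathrm{box}(p,w)$ and a query shows that $w$ is not negative, set $v:=w$.
   - (c) Add $\mathrm{box}(P\cup\{v\})$ to $H$.
4. Output $\mathrm{Agree}_H$.

*Figure 1: Learning an agreement of boxes. One execution of (a)–(c) is called a push.*

---

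**Theorem 2** *Let the target be an agreement of at most $s$ boxes in $E^d$, with $p^+>0$. With probability at least $1-\delta$, PushToVertex outputs an agreement of at most $s2^d+1$ boxes that has error at most $\epsilon$. It draws $m_0+n$ examples and runs in time $O(dm_0+sd^22^dn)$, where*

$$n=O\!\left(\frac{ds2^d}{\epsilon}\log\frac{s2^d}{\epsilon}+\frac1\epsilon\log\frac1\delta\right).$$

*In particular, with $m$ as in (1), it uses $O(m)$ examples and $O(sd2^dm)$ time.*

The proof uses one lemma. Given a point $p$ and a sample $S$, call a box *aligned* if it is empty or has the form $\prod_i[a_i,b_i]$, where each $a_i$ and each $b_i$ is the $i$th coordinate of a point of $S\cup\{p\}$.

**Lemma 3** *Fix $p$ and an integer $t\ge1$, and then draw a sample $S$ of size $n\ge1$. The probability that some agreement of at most $t$ aligned boxes is consistent with $S$ and has error greater than $\epsilon$ is at most $(9n)^{2dt}e^{-\epsilon n}$.*

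**Proof:** Number the examples $1,\dots,n$, give $p$ the number $0$, and let $k=2dt$. An aligned box is named by $2d$ of these numbers or by the word "empty". Repeating a box does not change an agreement, so it suffices to consider lists of exactly $t$ names. There are at most $(n+2)^k$ such lists.

Fix a list and condition on the at most $k$ examples it mentions. This determines the agreement, and the other examples remain independent. If the agreement has error greater than $\epsilon$, it labels all of them correctly with probability at most $e^{-\epsilon(n-k)}\le e^ke^{-\epsilon n}$. Sum over the lists and use $e(n+2)\le 9n$. □

**Proof of Theorem 2:** Suppose Step 1 succeeds. We show that, for every sample $S$,

1. $\mathrm{Agree}_H$ is consistent with $S$, and
2. there are at most $s2^d$ pushes.

Consider a push that starts at $x$ and ends at $v$. The point $v$ is not negative, so it lies in some target box $B$. This box also contains $P$. Each move enlarges or preserves the box spanned by $p$ and the current position, so

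$$\text{every position taken during the push lies in }\mathrm{box}(p,v)\subseteq\mathrm{box}(P\cup\{v\})\subseteq B. \tag{2}$$

*Proof of Part 1:* By (2), the box added to $H$ contains $x$ and contains no negative point. Observation 1 therefore applies at the end of Step 3.

*Proof of Part 2:* Let $G=\prod_i\{y_i:y\in S\}$ be the grid formed by the sample, and call $B'=\mathrm{box}(B\cap G)$ the *trimmed* version of $B$. Pushes stay on $G$, so $v\in B'$. We claim that $v$ is a vertex of $B'$.

Fix $i$ and suppose that $v_i\ge p_i$. The upper endpoint of the $i$th side of $B'$ is $y_i$ for some $y\in S$. Let $u$ be the position when Step 3(b) tried the pair $(i,y)$, and let $w$ be the point it tried. By (2), $u\in B$ and

$$p_i\le u_i\le v_i\le y_i=w_i .$$

Thus $u\in\mathrm{box}(p,w)$. Also $w\in B$, because $y_i$ lies in the $i$th side of $B$. So the move to $w$ was made, and (2) gives $w_i\le v_i$. Hence $v_i$ is the upper endpoint. If $v_i<p_i$, the mirror argument shows that $v_i$ is the lower endpoint. This proves the claim.

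No earlier push ended at $v$, since otherwise (2) shows that $x$ was already covered. The trimmed boxes have at most $s2^d$ vertices in all, and Part 2 follows.

*The error:* Step 1 fails with probability $(1-p^+)^{m_0}\le\delta/2$. Otherwise the output is a consistent agreement of at most $t$ aligned boxes, and $p$ was chosen before $S$ was drawn. Since $\ln z\le z$,

$$k\ln(9n)=k\ln\frac{\epsilon n}{2k}+k\ln\frac{18k}{\epsilon}\le\frac{\epsilon n}2+k\ln\frac{18k}\epsilon\le\epsilon n-\ln\frac2\delta .$$

By Lemma 3, the error exceeds $\epsilon$ with probability at most $\delta/2$.

*The cost:* Steps 1 and 2 take time $O(dm_0+dn)$, and the coverage tests in Step 3 take $O(dnt)$. Each push makes $dn$ trials costing $O(d)$ each. The total is $O(dm_0+sd2^d\cdot dn)$.

Finally, $m_0=O(m)$. We also have $dn=O(m)$, because $d\le2^d$ and $\log(s2^d/\epsilon)=O(\log s\cdot\log(2^d/\epsilon))$. This gives the sample and time bounds of [FGMP96]. □

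## 5 Learning Without Membership Queries

Frazier et al. end by asking whether a union of $s$ boxes in one quadrant, each with a corner at the origin, can be learned without membership queries in time polynomial in $s$ and $2^d$. In the PAC model the answer is yes, even for arbitrary boxes. As their definition of learning permits, the hypothesis may use more boxes than the target.

**Theorem 4** *Agreements of at most $s$ boxes in $E^d$ are PAC learnable from*

$$n=O\!\left(\left(\frac{ds4^d}{\epsilon}\right)^3+\frac1\epsilon\log\frac1\delta\right)$$

*random examples, in time polynomial in $n$, with no assumption on $p^+$. The same holds for unions of at most $s$ boxes.*

In place of queries, we use a short list of sets from which the sample points in any box can be assembled.

**Lemma 5** *Given a set $Q$ of at most $2^\ell$ points in $E^d$, one can compute, in time polynomial in $2^\ell$ and $d$, a family of at most $3^\ell$ subsets of $Q$ with the following property. For every box $B$, the set $B\cap Q$ is a union of at most $4^d(3/2)^\ell$ members of the family.*

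**Proof:** Let $\phi_1,\dots,\phi_{2d}$ be the functions $x\mapsto\pm x_i$. On the finite set $Q$, a box is given by constraints $\phi_j(x)\le c_j$ for $1\le j\le2d$.

Define $\mathcal F(Q,j,\ell)=\{Q\}$ if $j=0$ or $\ell=0$. Otherwise sort $Q$ by $\phi_j$, split it into a lower part $L$ and an upper part $U$ of at most $2^{\ell-1}$ points each, and put

$$\mathcal F(Q,j,\ell)=\mathcal F(L,j,\ell-1)\cup\mathcal F(L,j-1,\ell-1)\cup\mathcal F(U,j,\ell-1).$$

The recursion has at most $3^\ell$ leaves, which gives the size and time bounds.

We show by induction on $\ell$ that the points of $Q$ satisfying the first $j$ constraints form a union of at most $2^j(3/2)^\ell$ members of $\mathcal F(Q,j,\ell)$. If $j=0$ or $\ell=0$, these points form $Q$ or the empty union. Otherwise there are two cases. If no point of $U$ satisfies constraint $j$, the first of the three families suffices. If some point of $U$ satisfies it, then every point of $L$ does. The last two families then suffice, and the number of sets used is at most

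$$(2^{j-1}+2^j)(3/2)^{\ell-1}=2^j(3/2)^\ell .$$

Taking $j=2d$ proves the lemma. □

**Proof of Theorem 4:** Draw a sample $S$ of size $n=2^\ell$, with $\ell$ chosen below. Let $P$ and $Q$ be its sets of positive and "?" examples, and apply Lemma 5 to $Q$. Call a member $A$ of the family *safe* if $\mathrm{box}(P\cup A)$ contains no negative example of $S$. Every member contained in a target box is safe. Hence $Q$ is covered by at most $r=s4^d(3/2)^\ell$ safe sets.

Repeatedly choose a safe set that covers the most uncovered points of $Q$. Each choice covers at least a $1/r$ fraction of them, so at most $ne^{-j/r}$ remain after $j$ choices. Thus $\lfloor r\ln n\rfloor+1$ choices suffice.

Let $H$ consist of $\mathrm{box}(P)$ and the boxes $\mathrm{box}(P\cup A)$ for the chosen sets $A$. These are at most $t=\lfloor r\ln n\rfloor+2$ aligned boxes, where the point $p$ may be taken to be the origin. By Observation 1, the output $\mathrm{Agree}_H$ is consistent with $S$.

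Since $3/2<2^{2/3}$, there is an absolute constant $c\ge1$ such that

$$2dt\ln(9n)\le c\,ds4^dn^{2/3}.$$

Let $n$ be the least power of two that is at least both $(2c\,ds4^d/\epsilon)^3$ and $(2/\epsilon)\ln(1/\delta)$. Lemma 3 then bounds the probability of error greater than $\epsilon$ by $e^{-\epsilon n/2}\le\delta$. The family has at most $n^2$ members and $d\le n$, so the running time is polynomial in $n$.

To learn a union, relabel its positive examples "?". The result is the agreement of its boxes together with the empty box. Then $P$ is empty, and the union of $H$ is the required hypothesis. □

## 6 Conclusions

The box theorem of [FGMP96] follows from a count of vertices and one union bound. Table 1 compares the results. Theorem 4 assumes less than Theorem 2 but needs more examples, so it is Theorem 2 that recovers the original statement in full.

| Result | Queries | Needs $p^+>0$ | Examples |
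|---|---|---|---|
| [FGMP96, Theorem 16] | yes | yes | $ds4^d/\epsilon^2+1/p^+$ |
| Theorem 2 | yes | yes | $ds2^d/\epsilon+1/p^+$ |
| Theorem 4 | no | no | $(ds4^d/\epsilon)^3$ |

*Table 1: Sample sizes for learning an agreement of $s$ boxes in $E^d$, omitting constants and logarithmic factors.*

We leave two questions unanswered.

- Can the sample bound of Theorem 2 be reached without queries, in time polynomial in $s$ and $2^d$?
- Can a learner running in such time use a number of examples polynomial in $s$ and $d$?
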